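\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf Recovering Many Random Matrices Shredded Together}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $N$ independent $n\times n$ matrices with i.i.d.\ Bernoulli$(p)$ entries, where $p\in(0,\frac12]$ is fixed. Pool all their rows in one multiset and all their columns in another. How large can $N$ be before the matrices are lost? For $p=\frac12$ we prove a sharp threshold at $N\sim 2^{1/4}e\cdot 2^{n/2}/n$. For every fixed $p$ we determine the sharp threshold, constant included, for recovery up to a bounded number of entries per matrix. It is also the threshold for exact recovery when $p$ satisfies an explicit inequality (numerically, for $p$ above about $0.049$). Otherwise the threshold for exact recovery is $(p^2+(1-p)^2)^{-n}$, up to factors polynomial in $n$. For $2\le N\le e^{cn}$, where $c=c(p)>0$, we give an algorithm that recovers all the matrices with high probability in time $(Nn)^{O(\log N)}$, which is polynomial for any fixed number of matrices.
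\end{abstract}

\section{Introduction}

Atamanchuk, Devroye and Vicenzo \cite{ADV} asked when a random binary matrix can be rebuilt from the multiset of its rows and the multiset of its columns. They pictured two copies of a page, shredded in perpendicular directions. A shredder is seldom emptied after one page, and in this work we ask how many pages can share the bin.

A \emph{stack} is a sequence $M=(M_1,\dots,M_N)$ of $n\times n$ binary matrices, called \emph{sheets}. Their rows and columns are called \emph{strips}. We put $m=Nn$. We are given the multiset $\mathcal R(M)$ of all $m$ rows and the multiset $\mathcal C(M)$ of all $m$ columns, so we know neither the sheet of a strip nor its position in that sheet. The stack is \emph{$K$-reconstructible} if every stack $M'$ with $\mathcal R(M')=\mathcal R(M)$ and $\mathcal C(M')=\mathcal C(M)$ can be reordered so that $M'_d$ and $M_d$ differ in at most $K$ entries for every $d$. It is \emph{reconstructible} if this holds with $K=0$. For example, the stacks
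$$
\left(\begin{bmatrix}1&0\\0&0\end{bmatrix},\begin{bmatrix}0&0\\0&1\end{bmatrix}\right)
\quad\text{and}\quad
\left(\begin{bmatrix}0&0\\0&0\end{bmatrix},\begin{bmatrix}1&0\\0&1\end{bmatrix}\right)
$$
have the same strips, although either sheet of the first stack is reconstructible on its own.

Throughout, all entries are independent and equal $1$ with a fixed probability $p\in(0,\frac12]$. We set
$$q=1-p,\qquad H=-p\log p-q\log q,\qquad \rho=p^2+q^2 .$$
Logarithms are natural, $n$ is large, constants may depend on $p$, and ``with high probability'' (w.h.p.) refers to $n\to\infty$.

We prove that, for a suitable constant $K$, the sharp threshold for $K$-reconstructibility is $N^*=\lambda^*e^{nH/2}/n$, with an explicit $\lambda^*$ (Theorem \ref{sharp}). For fair bits this is
$$N^*=2^{1/4}e\cdot\frac{2^{n/2}}{n}.$$
If $H<2\log(1/\rho)$, which includes $p=\frac12$, then $N^*$ is also the sharp threshold for exact reconstruction. For the remaining $p$, exact reconstruction fails at $\rho^{-n}$, up to factors polynomial in $n$, because of exchanges like the one in the example (Theorem \ref{exact}). We also show that any fixed number of sheets can be separated in polynomial time. More generally, time $m^{O(\log N)}$ suffices when $2\le N\le e^{cn}$ for a small constant $c$ (Theorem \ref{alg}).

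Section 2 reviews earlier work. Section 3 describes the algorithm and Section 4 analyses it. Section 5 locates the thresholds, and Section 6 contains the proofs of the lemmas.

\section{Related Work and Motivation}

The closest results concern $N=1$. Atamanchuk, Devroye and Vicenzo \cite{ADV} proved reconstructibility for $p\ge(2+\epsilon)\log(n)/n$, and gave an $O(n^2)$ algorithm for somewhat larger $p$. Balister, Kronenberg, Scott and Tamitegama \cite{BKST} found the sharp threshold $p\sim\log(n)/(2n)$, and an $O(n^2)$ algorithm above it. Both papers allow $p\to0$, which we do not. Both algorithms begin by computing, from the rows, the weight of the column in each position. This step is unavailable already for $N=2$, where the rows give only the sum of two such weights. We know of no earlier result for $N\ge2$.

Shannon \cite{Sha} observed that a language admits large crosswords when its redundancy is at most one half, and the exponent in $2^{n/2}$ has the same origin. Let $p=\frac12$ and $m=\lambda2^{n/2}$. The expected number of ways to form a matrix from strips of $2n$ different sheets is asymptotic to $m^{2n}2^{-n^2}=\lambda^{2n}$. This is exponentially large once $\lambda>1$, yet the stack remains reconstructible until $\lambda=2^{1/4}e\approx3.23$. To reach that point we must count families of false sheets that use up the strips exactly.

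A related problem is the random jigsaw puzzle of Mossel and Ross \cite{MR}. Balister, Bollob\'as and Narayanan \cite{BBN} and Martinsson \cite{Mar} found its threshold up to a constant factor, and a sharp constant is conjectured in \cite{BBN}. Our proof of non-reconstructibility uses the counting argument familiar from that problem. For $p<\frac12$ it has to be applied to the lightest sheets only, since counting the whole stack gives the wrong constant. For the opposite direction we split the entries into cycles of forced equalities, as \cite{ADV} does for one sheet. The main new step is a deterministic bound on the number of these cycles (Lemma \ref{loops}). Its proof uses a random ordering, in the spirit of Radhakrishnan \cite{Rad}.

Our algorithm takes its central idea from the work of Ding and Li \cite{DL1,DL2} on matching correlated matrices and graphs. One guesses a few seeds and then repeatedly squares the number of features, which compensates for the weakening of each feature. Their theorems concern two copies of one vertex set, whereas here only a fraction $1/N$ of the strips belong to the sheet being sought. We use disjoint data in successive rounds, a device also used by Mao, Rudelson and Tikhomirov \cite{MRT}.

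\section{The Reconstruction Algorithm}

For a strip $s$, write $s[j]$ for its $j$th entry and put $\bar s[j]=(s[j]-p)/\sqrt{pq}$. Two strips are \emph{parallel} if both are rows or both are columns. Strips of different origin count as distinct even if they spell the same word.

A \emph{frame} consists of $n$ row slots and $n$ column slots, filled by distinct rows and distinct columns of the stack. It \emph{fits} if, for all $i,j$, the $j$th entry of the strip in row slot $i$ equals the $i$th entry of the strip in column slot $j$. A fitting frame displays a matrix. Each sheet gives one \emph{original} frame.

Let $L=\lceil4\log(m)/\log(1/\rho)\rceil$. A \emph{guess} assigns $L$ parallel strips to $L$ distinct positions. Part one produces a list of guesses, and part two tries to complete each of them. Fix a small $c=c(p)>0$ and assume that $2\le N\le e^{cn}$, so that $L\le n$.

\subsection{Part One}

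If $N>n^c$, list all assignments of rows to the positions $1,\dots,L$.

Suppose now that $N\le n^c$. Let $a=\lceil28\log_2N\rceil+1$, let $T$ be the least $t\ge1$ with $N^{2^{t-1}}\ge\log^2n$, and let $\alpha_t=2^{-t-1}/N$. Fix disjoint sets $I_0,I_1,\dots,I_T,J\subset[n]$ with $|I_0|=a$, $|I_t|=\lceil\alpha_tn\rceil$ for $t\ge1$, and $|J|=4L$. Strips of \emph{kind $t$} are rows if $t$ is even and columns if $t$ is odd.

We do the following for every assignment $(u_i)_{i\in I_0}$ of distinct rows to $I_0$. Let $S_0$ be the set of these rows, called \emph{seeds}. Independently put each other strip in at most one of $S_1,\dots,S_T$, so that $S_t$ contains only strips of kind $t$, each with probability $\alpha_t$.

We attach feature vectors $f_t(s)\in\R^{D_t}$ to the strips $s\in S_t$, and $g_t(j)\in\R^{D_t}$ to the positions $j\in I_t$. Initially $D_1=2^a-1$ and
$$f_1(s)=\Big(\prod_{i\in B}\bar s[i]\Big)_{\emptyset\ne B\subseteq I_0},\qquad g_1(j)=\Big(\prod_{i\in B}\bar u_i[j]\Big)_{\emptyset\ne B\subseteq I_0}.$$
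For a position $j$ and a strip $s'$ of kind $t+1$, define
$$F_t(j)=\frac1{\sqrt{|S_t|}}\sum_{s\in S_t}\bar s[j]f_t(s),\qquad G_t(s')=\frac1{\sqrt{|I_t|}}\sum_{i\in I_t}\bar s'[i]g_t(i).$$
Let $\phi(v)=(\sgn(v_k)\sgn(v_l))_{k<l}$, where $\sgn(0)=1$. For $t<T$, put $D_{t+1}=\binom{D_t}2$, $f_{t+1}=\phi\circ G_t$ and $g_{t+1}=\phi\circ F_t$. Finally, for $j\in J$, let $\Lambda_j$ be the set of strips $s$ of kind $T+1$ with
\begin{equation}\label{test}
\|G_T(s)\|^2\le2D_T\quad\text{and}\quad\langle F_T(j),G_T(s)\rangle\ge\tfrac12\sqrt{D_T}\log n .
\end{equation}
List every guess obtained by choosing $L$ positions $j\in J$ with $|\Lambda_j|\le N$, and one strip from each of these $\Lambda_j$.

\subsection{Part Two}

Consider a guess made of rows; the other case is symmetric. It prescribes $L$ entries of the column in each position. Look up these $n$ patterns among the $m$ columns. If each pattern matches exactly one column, and these columns are distinct, assemble them into a matrix. Accept the matrix if its rows can be supplied by $n$ distinct row strips. The output is the set of accepted matrices.

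\subsection{Time Complexity}

We count arithmetic operations and comparisons at unit cost. Part two takes time $m^{O(1)}$ per guess. If $N>n^c$, then $L=O(\log N)$ and there are at most $m^L$ guesses. If $N\le n^c$, then $N^{28}\le D_1\le N^{30}$ and $2^T=O(\log\log n)$. For $c$ small enough,
\begin{equation}\label{small}
D_T\le N^{30\cdot2^{T-1}}\le\max(N,\log^4n)^{30}\le n^{1/100},
\end{equation}
and every coordinate of every feature vector has absolute value at most $n^{1/100}$. There are at most $m^a$ choices of seeds, and each yields at most $2^{4L}N^L$ guesses. In both cases the total time is $m^{O(\log N)}$.

\section{Main Algorithmic Result}

\begin{theorem}\label{alg}
For every fixed $p\in(0,\frac12]$ there is a $c>0$ such that, for $2\le N\le e^{cn}$, the algorithm runs in time $(Nn)^{O(\log N)}$ and w.h.p.\ outputs exactly the $N$ sheets.
\end{theorem}

The first lemma shows that nothing false is accepted. It also implies that the sheets are distinct.

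\begin{lemma}\label{sound}
If $c$ is small enough and $N\le e^{cn}$, then w.h.p.\ the original frames are the only fitting frames.
\end{lemma}

For the second lemma, let $N\le n^c$ and suppose that the seeds are the rows of $M_1$ in the positions $I_0$. Let $s^t_i$ be the strip of $M_1$ of kind $t$ in position $i$, and let $A_t=\{i\in I_t:s_i^t\in S_t\}$. By Chernoff's bound, with probability $1-o(1/N)$ we have
\begin{equation}\label{sizes}
|S_t|\sim\alpha_tm\quad\text{and}\quad|A_t|\sim\alpha_t^2n\gg n^{0.99},\qquad\text{uniformly for }1\le t\le T.
\end{equation}
Define $\epsilon_1=1$, $r_t=\epsilon_t|A_t|/\sqrt{|S_t||I_t|}$ and $\epsilon_{t+1}=(\frac2\pi\arcsin r_t)^2$. Under (\ref{sizes}) we have $\epsilon_t2^{-t-2}N^{-3/2}\le r_t\le\frac12$.

\begin{lemma}\label{features}
Condition on sets $S_t$ that satisfy (\ref{sizes}). With probability $1-o(1/N)$, for every $1\le t\le T$, the matrices
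$$\frac1{|S_t|}\sum_{s\in S_t}f_t(s)f_t(s)^\top,\qquad\frac1{|I_t|}\sum_{i\in I_t}g_t(i)g_t(i)^\top,\qquad\frac1{|A_t|}\sum_{i\in A_t}f_t(s_i^t)g_t(i)^\top$$
are entrywise within $n^{-1/5}$ of $\id$, $\id$ and $\epsilon_t\id$, respectively.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{alg}]
By Lemma \ref{sound} and symmetry, it suffices to show that $M_1$ is accepted with probability $1-o(1/N)$. If $L$ coordinates are chosen independently of $M$, the probability that two parallel strips agree on all of them is at most $m^2\rho^L\le m^{-2}$. So it suffices to list a correct guess for $M_1$ on such a set of positions. This is immediate for $N>n^c$, and we assume from now on that $N\le n^c$.

We first measure the signal. Let $y_t=D_tr_t^2/(27\cdot4^{t+4}N^3)$. Since $D_{t+1}\ge D_t^2/3$ and $\epsilon_{t+1}\ge r_t^2/3$, we have $y_{t+1}\ge y_t^2$. Also $y_1\ge N^{22}/(27\cdot4^8)\ge N$. By the choice of $T$,
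\begin{equation}\label{signal}
D_Tr_T^2\ge N^3\log^2n .
\end{equation}

Call $j\in J$ \emph{clean} if none of the $N$ strips of kind $T+1$ in position $j$ lies in any $S_t$. The positions in $J$ are clean independently of each other and of $M$, each with probability at least $1-N\sum_t\alpha_t\ge\frac12$. Hence at least $L$ of them are clean, except with probability $e^{-L/2}\le m^{-2}$.

Fix a clean $j$. No entry of the $N$ strips in position $j$ is used to compute $f_T$ or $g_T$. Condition on $f_T$ and $g_T$ satisfying the conclusion of Lemma \ref{features}, and write $D=D_T$, $F=F_T(j)$ and $G=G_T(s_j^{T+1})$. By (\ref{small}), the covariance matrices $\Sigma_F$ and $\Sigma_G$ have operator norm at most $2$, and
$$\E\langle F,G\rangle=Dr_T+o(1),\qquad\E\|G\|^2=D+o(1).$$
Both random variables are quadratic forms in independent, bounded, standardized variables. Their variances are therefore $O(\operatorname{tr}\Sigma_F\Sigma_G)=O(D)$ and $O(\operatorname{tr}\Sigma_G^2)=O(D)$. By Chebyshev's inequality and (\ref{signal}), the correct strip $s_j^{T+1}$ fails (\ref{test}) with probability $O(N^{-3}\log^{-2}n)$.

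Now let $s$ be a strip of kind $T+1$ whose position is not $j$. Then $F$ is conditionally independent of $v=G_T(s)$. If $\|v\|^2\le2D$, then $\langle F,v\rangle$ is a linear form in independent standardized entries, whose squared coefficients sum to at most $4D$. By Hoeffding's inequality, $s$ passes (\ref{test}) with probability at most $\exp(-pq\log^2(n)/8)$.

Since $|J|=O(\log n)$, with probability $1-o(1/N)$ every clean $j$ has $s_j^{T+1}\in\Lambda_j$ and $|\Lambda_j|\le N$. The correct guess on the first $L$ clean positions is then listed.
\end{proof}

\section{Unique Reconstructibility}

We now drop all restrictions on time. Let $Z$ be standard normal. For $0<\theta<1$, let $\gamma(\theta)=\E[Z\mid Z\ge z]$, where $\Prob(Z\ge z)=\theta$, and let $\gamma(1)=0$. Define
$$\sigma=\sqrt{pq}\log\frac qp,\qquad\psi=\sup_{0<\theta\le1}\Big(\log\theta+\frac\sigma2\gamma(\theta)\Big),\qquad\lambda^*=e^{1+H/4-\psi},\qquad N^*=\frac{\lambda^*e^{nH/2}}n .$$
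For $p=\frac12$ we have $\psi=0$ and $\lambda^*=2^{1/4}e$. For $p<\frac12$ we have $\psi>0$, because $\gamma(\theta)/(1-\theta)\to\infty$ as $\theta\to1$. The correction is numerically small, about $10^{-4}$ at $p=0.1$.

\begin{theorem}\label{sharp}
Fix $p\in(0,\frac12]$. There is a constant $K$ such that the following holds for every fixed $\epsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item If $N\le(1-\epsilon)N^*$, then w.h.p.\ $M$ is $K$-reconstructible.
\item If $(1+\epsilon)N^*\le N\le e^n$, then for every constant $K'$, w.h.p.\ $M$ is not $K'$-reconstructible.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{exact}
Fix $p\in(0,\frac12]$ and $\epsilon\in(0,1)$, and let $K$ be as in Theorem \ref{sharp}.
\begin{enumerate}[(i)]
\item If $N\le(1-\epsilon)N^*$ and $N\le n^{-2K-3}\rho^{-n}$, then w.h.p.\ $M$ is reconstructible.
\item If $N\ge(1+\epsilon)N^*$ or $N\rho^n\to\infty$, then w.h.p.\ $M$ is not reconstructible.
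\end{enumerate}
In particular, $N^*$ is the sharp threshold for reconstructibility whenever $H<2\log(1/\rho)$.
\end{theorem}

We need some terminology. A \emph{layout} $\omega$ is a sequence of frames in which no strip is used twice, and it fits if all its frames do. Strips are identified by sheet and position, so the set of layouts is not random. Every stack with the same strips as $M$ is displayed by a fitting layout of $N$ frames.

Give every sheet $d$ and every frame $f$ of $\omega$ an $n\times n$ array of \emph{cells}. If row $i$ of sheet $d$ fills row slot $i'$ of $f$, draw the arrows $(d,i,j)\to(f,i',j)$ for all $j$. If column $j$ of sheet $d$ fills column slot $j'$ of $f$, draw the arrows $(f,i,j')\to(d,i,j)$ for all $i$. The components of this directed graph are called \emph{threads}. A thread is either a path that starts and ends at sheet cells, or a cycle, which we call a \emph{loop}. The layout fits if and only if $M$ is constant on the sheet cells of every thread.

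Let $\ell(\omega)$ be the number of loops. The \emph{length} of a loop is its number of frame cells, and a loop is \emph{short} if its length is at most $n^{1/20}$. A layout is \emph{sparse} if, for every $k$, every sub-layout of $k$ frames has at most $2n^{19/10}k$ short loops.

Write $|\cdot|$ for the weight, that is, the number of ones. If a fitting layout $\omega$ of $k$ frames displays matrices of total weight $w$, put
\begin{equation}\label{pi}
\pi(\omega)=p^wq^{kn^2-w}=\exp\big(-kn^2H-(w-kpn^2)\log(q/p)\big).
\end{equation}
A path has one more sheet cell than frame cells, while a loop has equally many of each. Summing over the value of each path, which contributes a factor $p+q=1$, we get $\E[\pi(\omega)^{-1};\ \omega\text{ fits and its loops have values }v]=1$ for every $v\in\{0,1\}^{\ell(\omega)}$. Hence, for every $x>0$ and every set $V$ of such vectors,
\begin{equation}\label{basic}
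\Prob\big(\omega\text{ fits},\ \pi(\omega)\le x,\text{ and its loop values lie in }V\big)\le x|V|\le x\,2^{\ell(\omega)}.
\end{equation}
The next lemma says that for sparse layouts the loops hardly matter on average. A \emph{pool of size $Q$} is a set of $Q$ rows and $Q$ columns, and $(Q)_r$ denotes the falling factorial.

\begin{lemma}\label{count}
Uniformly for $k\ge1$ and $Q\ge\max(kn,e^{nH/5})$, the sum of $2^{\ell(\omega)}$ over the sparse layouts of $k$ frames drawn from a given pool of size $Q$ is at most $(Q)_{kn}^2\,e^{o(kn)}$.
\end{lemma}

Let $\delta\in(0,\frac12)$ be a constant. Two distinct parallel strips are \emph{twins} if they differ in at most $\delta n$ entries. A row is \emph{light} if its weight is below $pn-n^{3/4}$. A fitting frame is \emph{light} if its weight is below $pn^2-2n^{7/4}$, and it then contains more than $n^{3/4}$ light rows. A frame is a \emph{near copy} of a sheet if it holds at least $(1-\delta)n$ rows and $(1-\delta)n$ columns of that sheet in their original positions. It is \emph{scattered} if it holds at most $n^{4/5}$ strips from each sheet.

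In the next two lemmas, $m=\lambda e^{nH/2}$ with $\lambda=\Theta(1)$.

\begin{lemma}\label{rare}
There are constants $\delta$ and $K_0$, depending only on $p$, such that w.h.p.\ the following holds. Every sheet has at most $K_0$ strips with a twin and at most $\sqrt n$ light rows. In total, at most $Ne^{-\sqrt n}$ strips have a twin or are light rows.
\end{lemma}

\begin{lemma}\label{structure}
With this $\delta$, w.h.p.
\begin{enumerate}[(i)]
\item every fitting frame is light, scattered, or a near copy of a sheet;
\item every fitting layout whose frames are scattered and not light is sparse.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $\xi_d=(pn^2-|M_d|)/(n\sqrt{pq})$. If $m=\lambda e^{nH/2}$ and $t=\theta N$ with $\lambda,\theta=\Theta(1)$, then $\log t=nH/2+o(n)$, and Stirling's formula gives
\begin{equation}\label{stirling}
\frac{(tn)!^2}{t!}e^{-tn^2H}=\exp\Big(2tn\big(\log(\theta\lambda)-1-H/4+o(1)\big)\Big).
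\end{equation}

(i) We show that w.h.p., in every fitting layout of $N$ frames, every frame is a near copy. This suffices, for the following reason. No sheet has two near copies in one layout. If a slot of a near copy does not hold its original strip, then it holds a twin of that strip. By Lemma \ref{rare}, a near copy thus differs from its sheet in at most $K=K_0^2$ entries.

We may assume that $N=\lfloor(1-\epsilon)N^*\rfloor$, since we can add independent sheets to the stack and their original frames to the layout. We assume the conclusions of Lemmas \ref{rare} and \ref{structure}.

We also need two bounds on sheet weights. For a set $\mathcal T$ of $t=\theta N\ge1$ sheets, let $\Xi=\sum_{d\in\mathcal T}\xi_d$. Then w.h.p., uniformly in $\mathcal T$,
\begin{equation}\label{xi}
\sigma\Xi\le\tfrac t2\log(C/\theta)\qquad\text{and}\qquad\Xi\le t\gamma(\theta)+o(N).
\end{equation}
For the first bound, $\E e^{4\sigma\xi_1}=O(1)$ by Hoeffding's lemma, so w.h.p.\ $\sum_de^{2\sigma\xi_d}\le CN$. Jensen's inequality then gives $e^{2\sigma\Xi/t}\le C/\theta$. For the second, the empirical law of the $\xi_d$ converges in probability to the standard normal law, with bounded second moment. Its quantile function therefore converges in $L^1$.

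Take a fitting layout of $N$ frames, and suppose that the set $\mathcal T$ of sheets with no near copy has size $t=\theta N\ge1$. Exactly $t$ frames are not near copies. A strip from $\mathcal T$ that lies in a near copy has a twin. So these $t$ frames consist of the strips of $\mathcal T$, except that at most
$$u=\min(K_0t,Ne^{-\sqrt n})$$
of them are replaced by \emph{foreign} strips. Discard the light frames among the $t$, and let $\omega$ be the layout formed by the remaining $k$ frames. Counting light rows gives
$$t-k=O(tn^{-1/4})\qquad\text{and}\qquad t-k\le Ne^{-\sqrt n}.$$
By Lemma \ref{structure}, $\omega$ is sparse. The $t$ frames have total weight at least $\sum_{d\in\mathcal T}|M_d|-un$, and each discarded frame has weight below $pn^2$. Hence (\ref{pi}) gives
\begin{equation}\label{piomega}
\log\pi(\omega)\le-kn^2H+n\sigma\Xi+O(un).
\end{equation}
Together with (\ref{xi}), this is a deterministic bound on $\pi(\omega)$. For given $t$ and $k$, we now use (\ref{basic}) and Lemma \ref{count} to bound the probability that such an $\omega$ exists. Let $\theta_0\le\frac14$ be a small constant.

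\emph{Case 1: $\theta\le\theta_0$.} There are at most $N^t(2m+1)^{K_0t}=e^{O(tn)}$ choices for $\mathcal T$ and the foreign strips. Extend each choice, by a fixed rule, to a pool of size $Q=\lceil\sqrt\theta\,m\rceil\ge\max(2tn,\sqrt m)$. We have $Q^2e^{-nH}=O(\theta)$ and $k\ge3t/4$. By the first bound in (\ref{xi}), the probability is at most
$$e^{O(tn)}Q^{2kn}e^{-kn^2H}\theta^{-tn/2}\le(C'\theta^{1/4})^{tn},$$
where $C'$ does not depend on $\theta_0$. We choose $\theta_0$ so that this is at most $e^{-tn}$.

\emph{Case 2: $\theta>\theta_0$.} There are at most $2^N(2m+1)^u=e^{o(tn)}$ choices, and each lies in a pool of size $Q$ with $tn\le Q\le tn+u$. Since $u$ and $t-k$ are at most $Ne^{-\sqrt n}$, we have $(Q)_{kn}\le(tn)!\,e^{o(t)}$ and $k!\ge t!\,e^{-o(t)}$. If one suitable $\omega$ exists, then so do its $k!$ reorderings. By Markov's inequality, the second bound in (\ref{xi}), and (\ref{stirling}), the probability is at most
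$$\frac{(tn)!^2}{t!}e^{-tn^2H+tn\sigma\gamma(\theta)+o(tn)}\le\exp\Big(2tn\big(\log(\lambda/\lambda^*)+o(1)\big)\Big)\le e^{-\epsilon tn}.$$

The sum of these bounds over $1\le k\le t\le N$ tends to $0$, which proves (i).

(ii) Since $N\le e^n$, w.h.p.\ any two sheets differ in more than $K'$ entries. On this event, if some sub-stack is not $K'$-reconstructible, then neither is $M$. Indeed, append the other sheets to an alternative for the sub-stack; each appended sheet can only be matched with itself. We look for such a sub-stack among the first $\lceil(1+\epsilon)N^*\rceil$ sheets, and so assume that $N$ has this value.

Choose constants $0<\theta'<\theta<1$ with
\begin{equation}\label{choice}
\log\theta'+\tfrac\sigma2\gamma(\theta)>\psi-\log(1+\epsilon),
\end{equation}
and let $\Prob(Z\ge z)=\theta$. Extend $M$ to an infinite i.i.d.\ sequence, and let $X$ consist of its first $t=\lfloor\theta'N\rfloor$ sheets with $\xi_d\ge z$. W.h.p.\ $X$ is a sub-stack of $M$. Its sheets are i.i.d., with the law of $M_1$ conditioned on $\xi_1\ge z$.

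Put $A=tn^2H-tn\sigma\gamma(\theta)$. By the central limit theorem, Chebyshev's inequality and Lemma \ref{rare}, w.h.p.\ $X$ is \emph{typical} in the following sense. Its weight $w$ satisfies $p^wq^{tn^2-w}=e^{-A+o(tn)}$, and at most $Ne^{-\sqrt n}$ of its strips equal another parallel strip. Each typical value of $X$ has probability at most $e^{-A+o(tn)}$.

At most $e^{A+o(tn)}$ sequences of $tn$ words have a typical total weight. The row multiset of a typical stack arises from at least $(tn)!\,e^{-o(t)}$ of them, and the same holds for columns. So typical stacks give at most $e^{2A+o(tn)}/(tn)!^2$ pairs $(\mathcal R,\mathcal C)$. Each pair belongs to at most $t!\,(n^2+1)^{K't}$ stacks that are $K'$-reconstructible. By (\ref{stirling}), the probability that $X$ is typical and $K'$-reconstructible is at most
$$\frac{t!\,e^{A+o(tn)}}{(tn)!^2}=\exp\Big(-2tn\big(\log(\theta'\lambda)+\tfrac\sigma2\gamma(\theta)-1-H/4+o(1)\big)\Big).$$
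This tends to $0$ by (\ref{choice}), since $\lambda\ge(1+\epsilon)\lambda^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
(i) By Theorem \ref{sharp}, we need only exclude a stack $M'\ne M$ with the same strips in which each $M'_d$ differs from $M_d$ in at most $K$ entries. Call a strip of $M$ \emph{changed} if the corresponding strip of $M'$ is different. The old and the new words of the changed rows form the same multiset, and likewise for columns. So every changed strip has a \emph{partner}, that is, another changed parallel strip within Hamming distance $K$.

A sheet with a changed strip has at least two, namely a row and a column. Move alternately from a changed strip to its partner, and from there to another changed strip of the same sheet, until a sheet repeats. This yields distinct sheets $d_1,\dots,d_r$ and strips $u_i,v_i$ of $d_i$ such that $u_{i+1}$ is the partner of $v_i$ (indices modulo $r$), with $u_i\ne v_i$ for $i\ge2$. If $u_1=v_1$, then $r\ge2$ and we omit $d_1$. In either case we obtain a cyclic sequence with $u_i\ne v_i$ for all $i$, in which $v_i$ and $u_{i+1}$ are parallel and within distance $2K$.

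The strips $u_i$ and $v_i$ share at most one cell. After we ignore at most two coordinates in each comparison of $v_i$ with $u_{i+1}$, the comparisons are independent. The expected number of such sequences is thus at most $\sum_{r\ge1}(CNn^{2K+2}\rho^n)^r=o(1)$.

(ii) A stack with a non-reconstructible sub-stack is not reconstructible, so the first case follows from Theorem \ref{sharp}(ii). Suppose that $N\rho^n\to\infty$. Let $Y$ count the pairs of sheets that differ at $(1,1)$, agree in the rest of the first row and the first column, and differ somewhere else. Exchanging the two corner entries of such a pair preserves the strips and changes the multiset of sheets. We have $\E Y=\Theta(N^2\rho^{2n})\to\infty$. Two pairs that share a sheet are both counted with probability at most $(p^3+q^3)^{2n-2}\le\rho^{3n-3}$. Hence $\operatorname{Var}Y=O((\E Y)^{3/2})$, and $Y>0$ w.h.p.
\end{proof}

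We do not determine the polynomial factor in the threshold for exact reconstruction when $H\ge2\log(1/\rho)$. We also do not know whether the exponent $O(\log N)$ in Theorem \ref{alg} can be improved.

\section{Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{sound}]
Suppose a frame holds $a_d$ rows and $b_d$ columns of sheet $d$ in their original positions, and let $r=2n-\max_d(a_d+b_d)$. If the frame is not original, then $r\ge1$. Of the $n^2$ equalities needed for it to fit, exactly $\sum_da_db_d$ compare a cell with itself, and
$$\sum_da_db_d\le\tfrac14\sum_d(a_d+b_d)^2\le n^2-\tfrac12rn .$$
Each cell occurs in at most two equalities. So we can select at least $rn/6$ equalities on disjoint pairs of distinct cells, and the frame fits with probability at most $\rho^{rn/6}$. There are at most $N(2nm)^r$ frames with a given $r$. Finally, $N\sum_{r\ge1}(2nm\rho^{n/6})^r\to0$ when $c$ is small.
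\end{proof}

\begin{proof}[Proof of Lemma \ref{features}]
We use two standard results. Bentkus \cite{Ben} proved the following for a sum of independent centred vectors $X_i$ of bounded dimension, with invertible total covariance $\Sigma$. On every convex set, its law differs from the centred normal law with covariance $\Sigma$ by $O(\sum_i\E\|\Sigma^{-1/2}X_i\|^3)$. The Vapnik--Chervonenkis inequality \cite{VC} concerns a class of $\pm1$-valued functions of bounded VC dimension. Their averages over $h\ge2$ i.i.d.\ samples are all within $x$ of their means, except with probability $h^{O(1)}e^{-\Omega(hx^2)}$.

We prove by induction that the error at level $t$ is at most $\eta_t=C^tn^{-1/4}$, which is below $n^{-1/5}$ for $t\le T$. Each concentration bound below fails with probability at most $\exp(-n^{1/3})$, so a union bound over all levels and entries is harmless.

At level $1$ we have $f_1(s_i^1)=g_1(i)$, and products of independent standardized entries over distinct sets are orthonormal. Each matrix entry is thus an average of at least $n^{0.99}$ independent variables with the right mean, bounded by $n^{1/50}$. Hoeffding's inequality applies.

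For the inductive step, observe that $f_t$ uses only entries of strips of kind $t$ at coordinates in $I_{t-1}\cup I_{t-3}\cup\cdots$, and that $g_t$ uses only strips in $S_{t-1}\cup S_{t-3}\cup\cdots$. Given $f_t$ and $g_t$, let $(F,G)$ be the pair $(F_t(j),G_t(s_j^{t+1}))$ evaluated on a new independent stack. We claim that the three matrices at level $t+1$ are entrywise within $2n^{-1/4}$ of
\begin{equation}\label{three}
\E[\phi(G)\phi(G)^\top],\qquad\E[\phi(F)\phi(F)^\top],\qquad\E[\phi(G)\phi(F)^\top],
\end{equation}
where the expectations are over the new stack.

Given $g_t$, the vectors $G_t(s)$ for $s\in S_{t+1}$ are i.i.d.\ copies of $G$. Given $f_t$, the vectors $F_t(j)$ for $j\in I_{t+1}$ are i.i.d.\ copies of $F$. Hoeffding's inequality proves the claim for the first two matrices.

For the third, let $j\in A_{t+1}$ and write $F_t(j)=U_j+V_j$, where $U_j$ is the contribution of $M_1$. Write $F=U+V$ in the same way. The entries of $s_j^{t+1}$ are not used by $f_t$, by $g_t$, or by any $V_{j'}$. Given all of these, the pairs $(U_j,G_t(s_j^{t+1}))$ are therefore i.i.d.\ copies of $(U,G)$. By Hoeffding's inequality, the third matrix is within $n^{-1/4}$ of
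$$\E_{U,G}\Big[\phi(G)\,\frac1{|A_{t+1}|}\sum_{j\in A_{t+1}}\phi(U+V_j)^\top\Big].$$
The $V_j$ need not be independent of $g_t$, but given $f_t$ alone they are i.i.d.\ copies of $V$. By the Vapnik--Chervonenkis inequality, the average of $\phi(x+V_j)$ is entrywise within $n^{-1/4}$ of $\E\phi(x+V)$ for all $x$ simultaneously. Taking $x=U$ proves the claim.

By induction, the covariance of $(F,G)$ is entrywise within $\eta_t$ of that of a normal vector made of $D_t$ independent standard pairs with correlation $r_t\le\frac12$. Each entry of (\ref{three}) depends on the signs of at most four coordinates. By (\ref{small}) and (\ref{sizes}), each cell contributes $O(n^{-0.48})$ to these coordinates. So Bentkus's bound lets us replace them by a normal vector with the same covariance, at a cost $O(n^{-0.48})$. By Pinsker's inequality, correcting the covariance costs a further $O(\eta_t)$. The signs in a standard pair with correlation $r_t$ have correlation $\frac2\pi\arcsin r_t$. For the ideal normal vector, the matrices (\ref{three}) are therefore $\id$, $\id$ and $\epsilon_{t+1}\id$. This completes the induction.
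\end{proof}

To prove Lemma \ref{count}, we show that a layout with many loops has a short description. Form the bipartite multigraph on the sheets and the frames of $\omega$ in which each strip used by $\omega$ is an edge joining its sheet to its frame. A thread traces a walk in this multigraph, alternating between rows and columns. Each strip is traversed $n$ times in total, always in the same direction. Two consecutive strips of a walk, together with the vertex between them, determine a cell and hence the thread.

A \emph{piece} is a walk of at most $2n^2$ steps, possibly none, that follows a thread forwards or backwards. A \emph{route} is a concatenation of two pieces. After some strips have been deleted from the multigraph, a remaining strip is \emph{redundant} if its two ends are joined by a route that uses only other remaining strips. Let $\nu(\omega)$ be the greatest number of strips that can be deleted one after another, each being redundant when it is deleted. We use the following fact repeatedly:
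\begin{equation}\label{intact}
\text{every strip on an intact loop of length at most $n^2$ is redundant.}
\end{equation}
Indeed, the piece between two cyclically successive traversals of the strip joins its two ends.

\begin{lemma}\label{loops}
Every sparse layout $\omega$ of $k$ frames satisfies $\ell(\omega)\le k+15n\,\nu(\omega)/\log n$.
\end{lemma}

\begin{proof}
Write $\nu=\nu(\omega)$ and $D=n/\log n$. There are $kn^2$ frame cells, so fewer than $k$ loops have length above $n^2$.

\emph{Short loops.} While some strip lies on at least one and at most $D$ intact short loops, delete it. By (\ref{intact}), this destroys at most $D\nu$ short loops. Suppose that some short loops survive, and let $W$ be the set of frames they visit. Each strip on a surviving short loop lies on more than $D$ of them. So every frame in $W$ has a row with more than $D$ cells on such loops, and the column through each of these cells also has more than $D$. The sub-layout $W$ then has more than $|W|D^2/n^{1/20}>2n^{19/10}|W|$ short loops, contradicting sparsity. Hence there are at most $D\nu$ short loops.

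\emph{Intermediate loops.} It remains to count the loops with length in $(n^{1/20},n^2]$. Starting again from $\omega$, delete redundant strips until none is left, and let $B$ be the deleted set. Then $|B|\le\nu$, and every intermediate loop meets $B$ by (\ref{intact}). At most $D\nu$ loops traverse $B$ more than $\log n$ times. Let $\mathcal L$ be the family of the other intermediate loops. Deleting $B$ cuts each member of $\mathcal L$ into at most $\log n$ pieces.

Each of these pieces is a path. Otherwise a shortest closed subwalk would be a cycle, and its last strip would be redundant.

Moreover, two such pieces $P,P'$ from different loops share at most one strip. Suppose they share two, and consider the subpath of $P$ that begins with one and ends with the other. If it is contained in $P'$, then the two loops share two consecutive strips, and hence a cell, which is impossible. If not, it contains a subpath that meets $P'$ only in its two endpoints. That subpath forms a cycle with a subpath of $P'$, so its first strip is redundant. This is also impossible.

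It follows that two members of $\mathcal L$ share at most $2\log^2n$ strips. By considering its longest piece, we also see that each member contains at least $n^{1/25}$ distinct strips.

Now give the strips of $\omega$ independent uniform times in $[0,1]$. Call a strip \emph{last} if it has the largest time on some loop of $\mathcal L$, and let $\beta_s$ be the probability that $s$ is last. By (\ref{intact}), the last strips can be deleted in order of decreasing time. Hence $\sum_s\beta_s\le\nu$.

Fix a strip $s$ on some loop of $\mathcal L$. Let $k_1\le\dots\le k_r$ be the numbers of distinct strips on the loops of $\mathcal L$ through $s$, where $r\le n$. Clearly $\beta_s\ge1/k_1$. Let $h=\lceil\sqrt n\rceil$, suppose that $r\ge h$, and put $x=\log(h)/k_h$. Condition on the time of $s$ being some $\tau\ge e^{-x}$. For $i\le h$, let $E_i$ be the event that $s$ has the largest time on the $i$th loop. Then
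$$\Prob(E_i)=\tau^{k_i-1}\ge\frac1h,\qquad\frac{\Prob(E_i\cap E_j)}{\Prob(E_i)\Prob(E_j)}\le e^{2x\log^2n}\le2\quad(i\ne j).$$
The variable $\sum_{i\le h}\mathbf 1_{E_i}/\Prob(E_i)$ has mean $h$ and second moment at most $3h^2$, so it is positive with probability at least $\frac13$. Therefore $\beta_s\ge(1-e^{-x})/3\ge\log(n)/(12k_h)$. Whether or not $r\ge h$, we conclude that
$$\sum_{i=1}^r\frac1{k_i}\le(h+12D)\beta_s\le13D\beta_s .$$
Summed over $s$, the left side equals $|\mathcal L|$. Thus $|\mathcal L|\le13D\nu$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{count}]
There are $(Q)_{kn}^2$ layouts in all. By Lemma \ref{loops}, the sparse ones with $\nu(\omega)<k$ contribute at most $(Q)_{kn}^2e^{O(kn/\log n)}$.

Suppose that $\nu(\omega)=b\ge k$, and take a deletion sequence $s_1,\dots,s_b$. Record the set of slots holding these strips, and the contents of all other slots. At the slot of $s_i$, record the position of $s_i$ in its sheet, and a route from its frame to its sheet that avoids $s_1,\dots,s_i$. A piece that starts at a known vertex is specified by a cell, a direction and a number of steps. So each of the $b$ slots has at most $n^{10}$ possible records.

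The records determine $\omega$, even though the order of the $s_i$ is not recorded. We repeatedly follow any recorded route that uses only strips already placed, which identifies one more strip. The route of the missing strip with the largest index can always be followed.

Suppose $b_1$ of the deleted strips are rows and $b_2$ are columns. The other slots can be filled in $(Q)_{kn-b_1}(Q)_{kn-b_2}$ ways. If $Q\ge2kn$, this is smaller than $(Q)_{kn}^2$ by a factor of at least $(Q/2)^b$. If $Q<2kn$, the factor is at least $b_1!\,b_2!\ge(b/2e)^b\ge(Q/4en)^b$. There are $\binom{2kn}b\le(2en)^b$ sets of slots, so at most $(Q)_{kn}^2(n^{13}/Q)^b$ layouts have $\nu(\omega)=b$. For the sparse ones, Lemma \ref{loops} gives $2^{\ell(\omega)}\le e^{O(bn/\log n)}$. Since $Q\ge e^{nH/5}$,
\begin{equation}\label{tail}
\sum_{\omega\text{ sparse},\ \nu(\omega)=b}2^{\ell(\omega)}\le(Q)_{kn}^2\,Q^{-b/2}\qquad(b\ge k).
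\end{equation}
Summing over $b$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rare}]
Choose $\delta$ with $-\delta\log\delta-(1-\delta)\log(1-\delta)+3\delta\log(q/p)\le H/4$. Consider a word whose weight is within $2\delta n$ of $pn$. By the entropy bound on the size of a Hamming ball, a random strip is within distance $\delta n$ of this word with probability at most $e^{-3nH/4}$.

Call a strip \emph{ordinary} if its weight is within $\delta n$ of $pn$. By Hoeffding's inequality, a strip fails to be ordinary with probability at most $2e^{-2\delta^2n}$, and a row is light with probability at most $e^{-2\sqrt n}$. So a strip has a twin with probability at most $2e^{-2\delta^2n}+me^{-3nH/4}=e^{-\Omega(n)}$. Markov's inequality gives the bound on the total.

The probability that some sheet has more than $\sqrt n$ light rows is at most $N(ne^{-2\sqrt n})^{\sqrt n}=o(1)$. The probability that some sheet has $r$ rows that are not ordinary is at most $N(2ne^{-2\delta^2n})^r$. Finally, suppose a sheet has $2r$ ordinary rows with twins. We can greedily choose pairs of twins $(s_i,s_i')$ for $i\le r$, where $s_i$ is an ordinary row of the sheet that occurs in no earlier pair. Exposing $s_1',s_1,s_2',s_2,\dots$ in this order bounds the probability by $N(nme^{-3nH/4})^r$. The last two bounds are $o(1)$ for a large constant $r$. Columns are treated in the same way.
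\end{proof}

\begin{proof}[Proof of Lemma \ref{structure}]
By (\ref{pi}), a fitting layout of $k$ frames, none of them light, satisfies
\begin{equation}\label{heavy}
\pi(\omega)\le e^{-kn^2H+O(kn^{7/4})}=m^{-2kn}e^{O(kn^{7/4})}.
\end{equation}

(i) Let a frame hold $a_d$ rows and $b_d$ columns of sheet $d$, now in any positions. Suppose first that $a_d,b_d\ge(1-\delta/2)n$ for some $d$, but that the frame is not a near copy of $d$. Then at least $\delta n/2$ parallel strips of $d$ are out of position. This forces at least $\delta n^2/4$ equalities between distinct cells of $M_d$. As in Lemma \ref{sound}, they all hold with probability at most $\rho^{\delta n^2/12}$. There are at most $N(n+1)^{2n}$ ways to choose $d$ and place its strips, so w.h.p.\ this case does not occur.

Suppose next that $\min(a_d,b_d)<(1-\delta/2)n$ for all $d$. The loop values are determined by the $a_d\times b_d$ blocks in which the chosen rows and columns of each sheet meet. By Hoeffding's inequality and a union bound over $N4^n$ choices, w.h.p.\ every $a\times b$ block of every sheet with $a,b\ge Hn/4$ has weight within $n^{7/4}$ of $pab$. Such a block then has at most $e^{Hab+O(n^{7/4})}$ possible contents, and any other block has at most $2^{ab}$. Also $a_db_d\le(\frac12-\frac\delta8)n(a_d+b_d)$. For every sheet used by the frame, the number of possible contents of its block is thus at most
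$$\exp\Big(\big(\tfrac12-\tfrac\delta{10}\big)Hn(a_d+b_d-1)\Big).$$

Let $r$ be the sum of $a_d+b_d-1$ over the sheets used. This is the number of slots that repeat the sheet of an earlier slot, so at most $m^{2n-r}(4n^3)^r$ frames have a given $r$. By (\ref{basic}) and (\ref{heavy}), the expected number of them that fit, are not light, and have blocks as above is at most
$$e^{O(n^{7/4})}\Big(4n^3e^{(1/2-\delta/10)Hn}/m\Big)^r=e^{O(n^{7/4})-\Omega(nr)}.$$
A frame that is not scattered has $r\ge n^{4/5}-1$, and the sum over these $r$ is $o(1)$.

(ii) Call a layout of $k$ scattered frames \emph{crowded} if it has more than $n^{19/10}k$ short loops. It suffices to exclude crowded layouts that fit and have no light frame. We may restrict attention to those with no crowded proper sub-layout. Let $\omega$ be such a minimal crowded layout.

If $k\le n^{1/10}$, then each sheet supplies at most $n^{9/10}$ strips. Each of the $kn$ rows then lies on at most $n^{9/10}$ loops, so $\omega$ is not crowded. Hence $k>n^{1/10}$. Removing one frame destroys at most $n^2\le n^{19/10}k$ loops, so by minimality $\omega$ is sparse. Deleting a strip destroys at most $n$ loops, so (\ref{intact}) gives $\nu(\omega)\ge n^{9/10}k$.

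Apply (\ref{basic}), (\ref{heavy}) and (\ref{tail}) with $Q=m$. The expected number of minimal crowded layouts that fit and have no light frame is at most
$$\sum_{k\ge1}\ \sum_{b\ge n^{9/10}k}e^{O(kn^{7/4})}m^{-b/2}=\sum_{k\ge1}e^{-\Omega(kn^{19/10})}=o(1),$$
which proves (ii).
\end{proof}

\end{document}
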